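# Optimal Inference at the Intensive and Extensive Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the efficiency bound for inference on treatment effects in selected samples under conditional monotonicity. The bound also applies when selection is unaffected by treatment for a positive share of units, where classical efficiency theory is silent. We consider experiments in which the learned effect on selection is known only to have root mean squared error at most $\lambda$. The best valid confidence limit is centered at the sharp bound of a larger model, in which the conditional complier and defier shares satisfy $4E[\pi_1\pi_0]\le\lambda^2$. For small $\lambda$, these new bounds are explicit and pathwise differentiable, with or without unaffected units. A debiased estimator gives limits that are uniformly valid without margin conditions or consistent outcome models. They attain the efficiency bound distribution by distribution, including its constant and, for sufficiently accurate learners, up to $o(n^{-1/2})$. An unaffected population of share $p$ costs an explicit multiple of $\lambda\sqrt p$, and no valid method avoids this cost.

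**Keywords:** Debiased machine learning; Efficiency bound; Lee bounds; Partial identification; Sample selection

**JEL classification:** C12, C14, C21

## 1 Introduction

This paper asks how precisely a treatment effect can be bounded when outcomes are observed only for selected units, such as wages for the employed, and treatment can move selection in either direction. A common assumption is conditional monotonicity: the direction is unknown but determined by covariates. It yields sharp bounds for always-takers, who form the intensive margin, and for compliers and defiers, who form the extensive margin. The direction has to be learned from the conditional selection effect $\Delta(x)$, typically by machine learning.

Heiler, Kaufmann and Veliyev (2024), henceforth HKV, show that these bounds are pathwise differentiable exactly when $\mathcal X^0=\{x:\Delta(x)=0\}$ has probability zero. In the Job Corps data, their preferred learner places 45% of the sample in this set in the final week. They therefore use smooth outer bounds and describe a trade-off between tightness and regularity. Three questions remain. Is the loss of tightness unavoidable? If so, which outer bound loses least? And what replaces the semiparametric efficiency bound when $P(\mathcal X^0)>0$?

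We answer all three for randomized experiments with bounded outcomes. Our starting point is the kind of assumption on which debiased machine learning rests: the learner satisfies $\|\hat\Delta-\Delta\|_2\le\lambda$ with probability approaching one. We compare all confidence limits that are valid under this guarantee, whether they smooth, trim, select moments or pretest.

The solution has an economic form. Conditional monotonicity says that the product of the complier share $\pi_1(x)$ and the defier share $\pi_0(x)$ vanishes. Let $\beta_0$ be the resulting sharp lower bound. Let $\beta_\lambda$ be the sharp lower bound under the weaker restriction $4E[\pi_1\pi_0]\le\lambda^2$. We show that $\beta_\lambda$ is pathwise differentiable for any value of $P(\mathcal X^0)$, with efficient variance $\sigma_\lambda^2$. Sharpness and regularity are therefore compatible.

Our main result concerns the distance between $\beta_0$ and a valid lower confidence limit of level $1-\alpha$. Its smallest possible $q$-quantile is
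$$
(\beta_0-\beta_\lambda)+\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(q)\}\frac{\sigma_\lambda}{\sqrt n}. \tag{1.1}
$$
This holds at each distribution satisfying standard regularity conditions, and one procedure attains it at all of them where the nuisance functions are learned at the usual rate. If the learner's actual error is $r$, then (1.1) is exact to first order when $r/\lambda\to0$. It is exact up to $o(n^{-1/2})$ when also $\sqrt n\,r^2/\lambda\to0$.

The first term has an explicit expansion. At the intensive margin, with outcomes in $[0,1]$ and $P(\mathcal X^0)>0$,
$$
\beta_0-\beta_\lambda\sim\frac{1-\beta_0}{2P(\text{always-taker})}\,\sqrt{P(\mathcal X^0)}\;\lambda .
$$
The trade-off is thus real, and root-$n$ precision is impossible unless the guarantee is parametric. However, smoothing under the rate conditions of HKV exceeds the necessary loss by a factor that grows faster than $\sqrt n\lambda$.

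Section 2 reviews related work and Section 3 sets up the model. Section 4 derives the new bounds. Section 5 establishes their regularity and the efficiency bound, and Section 6 constructs limits that attain it. Section 7 discusses the choice of $\lambda$, Section 8 compares our results with HKV, and Section 9 states their scope. Proofs are in the Appendix.

## 2 Literature

Trimming bounds go back to Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Semenova (2025) lets the direction of selection depend on covariates. HKV cover all principal strata and link unaffected units to the impossibility result of Hirano and Porter (2012). The idea of reading smoothing as a relaxation of monotonicity is also theirs. Semenova, Khandamiryan and Korobka (2026) derive sharp bounds without monotonicity and under a linear cap on the defier share, using a scalar root and a shadow price. We use the same two devices for a quadratic restriction.

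Luedtke and van der Laan (2016) and Whitehouse et al. (2026) obtain root-$n$ inference for the related optimal treatment value in the presence of ties. Their rate conditions use a margin assumption on small nonzero effects, which we do not impose. The difficulty of learning an $L^1$ norm without such an assumption is known from Lepski, Nemirovski and Spokoiny (1999), see also Kania et al. (2025).

Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) treat learners as black boxes and find minimax rates for smooth functionals. Like them, and like Robins and Ritov (1997), we obtain lower bounds by randomizing over a fine partition of the covariate space. Our bounds concern an irregular functional, are exact, and hold at each distribution. The excess-length criterion and the explicit allowance for bias follow Donoho (1994) and Armstrong and Kolesár (2018).

Our scores use the representation of trimmed means in Rockafellar and Uryasev (2000). Validity under misspecified outcome models comes from weak duality, as in Ji, Lei and Spector (2023).

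## 3 Model and Monotonicity

We observe $n$ iid copies of $W=(X,D,S,SY)$, with Euclidean covariates $X$, binary treatment $D$, selection $S=S(D)$ and outcome $Y=Y(D)$. A *structure* $M$ is a law of $(X,S(0),S(1),Y(0),Y(1))$. We write $P$ for the law of $W$ and maintain the following assumption throughout.

**Assumption 3.1 (Experiment).** *Given $X$, treatment is independent of $(S(0),S(1),Y(0),Y(1))$. The probabilities $m_d(x)=P(D=d|X=x)\ge\underline m>0$ are known. Potential outcomes lie in $[0,1]$.*

Let $I_1=S(1)(1-S(0))$ indicate compliers and $I_0=S(0)(1-S(1))$ defiers. Define
$$
s_d(x)=E[S(d)|X=x],\qquad \pi_d(x)=E[I_d|X=x],\qquad \Delta=s_1-s_0=\pi_1-\pi_0 .
$$
We call a structure *$\lambda$-monotone* if
$$
\Omega(M):=4E[\pi_1\pi_0]=E[(\pi_1+\pi_0)^2]-E[\Delta^2]\le\lambda^2 . \tag{3.1}
$$
Conditional monotonicity is the case $\lambda=0$.

The target is $\beta(M)=E[Y(1)-Y(0)|A=1]$, where $A$ indicates one of the two margins and $P(A=1)>0$. We treat lower bounds. Upper bounds follow by replacing $Y$ with $1-Y$. Table 3.1 gives a common notation for both margins, in which $b$ is a candidate value of $\beta$.

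*Table 3.1: Notation for the two margins*

| Margin | $A$ | $C_1$ | $C_0$ | $k=k(b)$ | $\iota$ |
|---|---|---|---|---|---|
| Intensive | $S(0)S(1)$ | $1-Y(1)$ | $Y(0)$ | $(1-b)/2$ | $1$ |
| Extensive | $I_0+I_1$ | $Y(1)$ | $1-Y(0)$ | $1+b$ | $0$ |

Checking each stratum gives
$$
(Y(1)-Y(0)-b)A\ \ge\ \iota\sum_d(k-C_d)S(d)+\sum_d(C_d-k)I_d . \tag{3.2}
$$
Equality always holds at the intensive margin. At the extensive margin it holds if compliers have $Y(0)=1$ and defiers have $Y(1)=0$. Let $\mathcal B=\{b:0\le k(b)\le1\}$.

The next assumption corresponds to Assumptions 5.1 and 5.2 of HKV. We need it only for the distribution at which precision is evaluated, and not for coverage.

**Assumption 3.2 (Outcome Regularity and Overlap).** *For some $\underline s>0$, $\underline s\le s_d(x)\le1-\underline s$. Given $S=1$, $D$ and $X$, the outcome has a density on $[0,1]$ that is uniformly bounded and bounded away from zero. For the extensive margin, $E|\Delta|>0$.*

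## 4 Identification of Sharp Smooth Bounds

### 4.1 Sharp Bounds

We suppress the argument $x$ where possible. Let $F_d(c)=P(S=1,C_d\le c\,|D=d,X=x)$. Let $Q_d$ be its inverse on $[0,s_d]$, extended by $Q_d(a)=1+a-s_d$ for $a>s_d$. Put $\Gamma_d(a)=\int_0^aQ_d$, $\Delta_1=\max\{\Delta,0\}$ and $\Delta_0=\max\{-\Delta,0\}$.

The strata shares are determined by $u=\min\{\pi_0,\pi_1\}$, because $\pi_d=u+\Delta_d$. Given $u$, the mean of the right side of (3.2) is smallest when compliers and defiers have the lowest values of $C_d$. It then equals
$$
H(b,u)=\iota\sum_dE[(k-C_d)S(d)]+\sum_dE[\Gamma_d(u+\Delta_d)-k(u+\Delta_d)] .
$$
This is affine in $b$ with slope $-\Pi(u)$. Here $\Pi(u)$ is the size of the margin, namely $E[\min\{s_0,s_1\}-u]$ or $E[|\Delta|+2u]$. Define
$$
B(u)=4E[u(u+|\Delta|)],\qquad H_\lambda(b)=\inf\{H(b,u):u\ge0,\ B(u)\le\lambda^2\}.
$$
Then $H_0(b)=\Pi_0(\beta_0-b)$, where $\Pi_0=\Pi(0)$ and $\beta_0$ is the sharp bound of HKV.

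For $k\in[0,1]$ and a multiplier $\gamma\ge0$, let $u_{k,\gamma}(x)$ be the smallest $u\ge0$ such that
$$
Q_1(u+\Delta_1)+Q_0(u+\Delta_0)+\gamma(2u+|\Delta|)\ge2k . \tag{4.1}
$$

**Theorem 4.1 (Sharp Bounds).** *Under Assumption 3.2 there is $\lambda_0\in(0,1]$ such that, for $0<\lambda\le\lambda_0$, the function $H_\lambda$ has a unique root $\beta_\lambda\in\mathcal B$. It is the smallest value of $\beta(M)$ among $\lambda$-monotone structures that generate $P$. It is attained at $u_\lambda=u_{k,\gamma_\lambda}$, where $k=k(\beta_\lambda)$ and $\gamma_\lambda$ is the smallest $\gamma\ge0$ with $B(u_{k,\gamma})\le\lambda^2$.*

Where $u_\lambda(x)=0$, the usual trimming rule applies. Elsewhere, and in particular on $\mathcal X^0$, both arms are trimmed. We write $\Pi_\lambda=\Pi(u_\lambda)$.

### 4.2 Distance to the Bounds under Conditional Monotonicity

Define a level $h>0$ and a function $w$ by the water-filling equations
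$$
E[(h^2-\Delta^2)_+]=\lambda^2,\qquad w(\lambda)=E[(h-|\Delta|)_+]. \tag{4.2}
$$
The quantity $w(\lambda)$ is the largest increase $2E[u]$ of the extensive margin subject to $B(u)\le\lambda^2$. It never exceeds $\lambda$.

**Theorem 4.2 (Smoothing Bias).** *Let Assumption 3.2 hold and $\lambda\to0$. If $|\Delta|$ is bounded away from zero, then $\beta_0-\beta_\lambda$ and $w(\lambda)$ are $O(\lambda^2)$. If $\operatorname{ess\,inf}|\Delta|=0$, then*
$$
\beta_0-\beta_\lambda\sim\frac{k(\beta_0)}{\Pi_0}\,w(\lambda).
$$
*If $P(\mathcal X^0)>0$, then $w(\lambda)\sim\lambda\sqrt{P(\mathcal X^0)}$. If $P(|\Delta|\le\delta)\sim c\delta^\nu$ as $\delta\to0$ for some $c,\nu>0$, then*
$$
w(\lambda)\sim\frac{c}{1+\nu}\left(\frac{(2+\nu)\lambda^2}{2c}\right)^{(1+\nu)/(2+\nu)} .
$$

## 5 Regularity and Efficiency Bounds

### 5.1 Influence Functions

A *fit* is a pair of functions $\bar F_d(\cdot,x)$ that are continuous and strictly increasing on $[0,1]$, with $\bar F_d(0,x)=0$ and $\bar s_d(x):=\bar F_d(1,x)\le1$. Bars denote quantities computed from the fit.

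Take a fit, a pilot value $\bar b\in\mathcal B$ and $\gamma\ge0$. Put $\bar k=k(\bar b)$, $\bar u=\bar u_{\bar k,\gamma}$ and $a_d=\bar Q_d(\bar u+\bar\Delta_d)$. Define cutoffs $c_0,c_1$ by
$$
c_1+c_0=2\bar k-\gamma(2\bar u+|\bar\Delta|),\qquad c_1=a_1\text{ if }\bar\Delta\ge0,\qquad c_0=a_0\text{ if }\bar\Delta<0 . \tag{5.1}
$$
With $\tau=(c_1-c_0-\gamma\bar\Delta)/2$, let
$$
f_{d,b}=\iota(k-C_d)-(c_d+k-\bar k-C_d)_++(2d-1)\tau .
$$
Let $\mu_d(x)$ be the integral of $f_{d,\bar b}$ with respect to $\bar F_d(\cdot,x)$. The *score* is
$$
\varphi_b(W)=\sum_d\left[\frac{1\{D=d\}}{m_d}(Sf_{d,b}-\mu_d)+\mu_d\right]-\gamma\bar u(\bar u+|\bar\Delta|)-\frac{\gamma\lambda^2}{4}. \tag{5.2}
$$
The weight $\tau$ takes the place of a hard classification by the sign of $\bar\Delta$.

The *oracle score* $\varphi^*_b$ uses the true $F_d$, the pilot $\beta_\lambda$ and the multiplier $\gamma_\lambda$. Set $\psi_\lambda=\varphi^*_{\beta_\lambda}/\Pi_\lambda$ and $\sigma_\lambda^2=E[\psi_\lambda^2]$. Unless stated otherwise, $K$ denotes constants that depend only on $P$ and $\alpha$.

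**Theorem 5.1 (Regularity).** *Let Assumption 3.2 hold and $0<\lambda\le\lambda_0$. Let $dP_\varepsilon=(1+\varepsilon g)dP$ with $E[g]=0$ and $|g|\le1$. For $|\varepsilon|\le\lambda/K$, the sharp bound under $\lambda$-monotonicity satisfies*
$$
|\beta_\lambda(P_\varepsilon)-\beta_\lambda(P)-\varepsilon E[\psi_\lambda g]|\le K\varepsilon^2/\lambda .
$$
*Thus $\beta_\lambda$ is pathwise differentiable with efficient influence function $\psi_\lambda$, for any value of $P(\mathcal X^0)$. As $\lambda\to0$, $\psi_\lambda$ converges in $L^2$ to a limit $\psi_0$ with variance $\sigma_0^2>0$.*

At the intensive margin with $P(\mathcal X^0)=0$, $\psi_0$ is the efficient influence function of HKV.

### 5.2 The Efficiency Bound

We now return to exact conditional monotonicity. Fix a learner $\hat\Delta$, meaning a measurable rule that maps the data to a function with values in $[-1,1]$. Fix a sequence $\lambda=\lambda_n$, which may be constant. Let $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$.

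A sequence of statistics $\tilde L_n$ is an *honest limit* if
$$
\limsup_n P_{M_n}(\tilde L_n>\beta(M_n))\le\alpha
$$
for every sequence of conditionally monotone structures with $P_{M_n}(\|\hat\Delta-\Delta\|_2\le\lambda_n)\to1$. An honest limit may use the data in any way.

**Theorem 5.2 (Efficiency Bound).** *Let $P$ satisfy Assumption 3.2 and let the law of $X$ have no atoms. Suppose $\lambda\le\lambda_0$ and $P(\|\hat\Delta-\Delta\|_2\le r_n)\to1$, where $\sqrt n\,r_n\to\infty$ and $\kappa_n:=r_n/\lambda_n\le1/2$.*

*(i) For every honest limit and every $\xi\ge0$,*
$$
\limsup_nP\left(\tilde L_n\ge\beta_\lambda-\frac{\xi\sigma_\lambda}{\sqrt n}+K\kappa_n^2w(\lambda)\right)\le\Phi(\xi-z).
$$

*(ii) Suppose $\lambda\to0$, $\kappa_n\to0$ and $\operatorname{ess\,inf}|\Delta|=0$. Require honesty only along structures that share with $P$ the law of $X$ and the law of $Y$ given $S=1,D,X$, and whose selection probabilities converge uniformly to those of $P$. Then, for every $\eta\in(0,1)$,*
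$$
\limsup_nP\big(\tilde L_n\ge\beta_0-(1-\eta)(\beta_0-\beta_\lambda)\big)\le\alpha .
$$

To see why (3.1) appears, take a covariate cell containing both compliers and defiers, and let $v=\pi_1+\pi_0$. The data cannot distinguish it from a fine patchwork of monotone cells with selection effects $v$ and $-v$. The learner misses this variation, which adds $v^2-\Delta^2=4\pi_1\pi_0$ to its mean squared error. Part (ii) shows that the leading cost remains even if the outcome distributions are known.

## 6 Estimation and Inference

### 6.1 Estimators

Set aside three auxiliary blocks of $n_0$ observations each. Let $E_N$ denote the average over the remaining $N=n-3n_0$ observations.

1. Use any learner on block 1 to obtain a fit $\hat F$. Put $\hat\Delta=\hat s_1-\hat s_0$.
2. Compute $\hat H_\lambda$ from $\hat F$ and the empirical covariate distribution of block 2. Put $\bar b=\inf\{b\in\mathcal B:\hat H_\lambda(b)\le0\}$, or $\max\mathcal B$ if this set is empty.
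3. Let $\hat\gamma$ be the smallest $\gamma\ge0$ for which the block 3 average of $4\hat u_{\bar k,\gamma}(\hat u_{\bar k,\gamma}+|\hat\Delta|)$ is at most $\lambda^2$.
4. Let $\hat\varphi_b$ be the score (5.2) built from $(\hat F,\bar b,\hat\gamma)$, and let $\hat\sigma_b^2=E_N[(\hat\varphi_b-E_N[\hat\varphi_b])^2]$. Report
$$
\hat L=\inf\left\{b\in[-1,1]:\ \sqrt N\,E_N[\hat\varphi_b]\le z(\hat\sigma_b+N^{-1/3})\right\},
$$
with $\hat L=1$ if the set is empty.

### 6.2 Coverage

**Theorem 6.1 (Uniform Validity).** *For every structure, learner and $\lambda>0$, on the event*
$$
\Omega(M)+\|\hat\Delta-\Delta\|_2^2\le\lambda^2, \tag{6.1}
$$
*we have $P(\hat L>\beta(M)\mid\text{auxiliary blocks})\le\alpha+KN^{-1/10}$. Here $K$ depends only on $\underline m$ and $\alpha$. In particular, $\hat L$ is honest if $N\to\infty$.*

The fitted outcome distributions may be arbitrarily wrong, and the true ones may be discrete. The margin may also be arbitrarily small, so coverage is unaffected by a weak extensive margin.

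### 6.3 Precision

For a fit, let $e(x)=\max_d\sup_{0\le c\le1}|\bar F_d(c,x)-F_d(c,x)|$.

**Assumption 6.1 (Learning Rates).** *Under $P$, with probability approaching one, $\hat F$ satisfies $\|\hat\Delta-\Delta\|_2\le r_n$ and $\|e\|_2\le e_n$. Moreover, $r_n\le e_n=o(n^{-1/4})$, $n_0=o(n)$ and $\sqrt{n_0}\,r_n\to\infty$.*

**Theorem 6.2 (Expansion).** *Let Assumptions 3.2 and 6.1 hold, with $\lambda\le\lambda_0$ and $\kappa_n\le1/K$. Then*
$$
\hat L=\beta_\lambda+E_N[\psi_\lambda]-\frac{z\sigma_\lambda}{\sqrt n}+R_n,
$$
*where $|R_n|\le K\kappa_n^2w(\lambda)+O_p(\sqrt{\kappa_n/n})+o_p(n^{-1/2})$.*

Combining this with Theorem 5.2 gives the main result. For $q\in(\alpha,1)$, let $\mathcal E_q(\tilde L)$ be the $q$-quantile of $\beta_0-\tilde L$ under $P$. Let $\mathcal E_q^*$ be the expression in (1.1).

**Theorem 6.3 (Optimality).** *Let Assumptions 3.2 and 6.1 hold, let the law of $X$ have no atoms, and let $\lambda\le\lambda_0$ and $\kappa_n\to0$. For every $q\in(\alpha,1)$ and every honest limit $\tilde L$,*
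$$
\frac{\mathcal E_q(\hat L)}{\mathcal E_q^*}\to1,\qquad\liminf_n\frac{\mathcal E_q(\tilde L)}{\mathcal E_q^*}\ge1 .
$$
*If also $\sqrt n\,\kappa_n^2w(\lambda)\to0$, which holds when $\sqrt n\,r_n^2/\lambda\to0$, then*
$$
\mathcal E_q(\hat L)=\mathcal E_q^*+o(n^{-1/2}),\qquad\mathcal E_q(\tilde L)\ge\mathcal E_q^*-o(n^{-1/2}).
$$

Under these conditions, suppose $\lambda\to0$ and $\operatorname{ess\,inf}|\Delta|=0$. Root-$n$ precision is then attainable if and only if $w(\lambda)=O(n^{-1/2})$. This never happens with a point mass. With margin exponent $\nu$, it happens exactly when $\lambda=O(n^{-(2+\nu)/(4+4\nu)})$. Thus a selection effect with a positive continuous density at zero requires $\lambda=O(n^{-3/8})$, although $\beta_0$ is then pathwise differentiable.

## 7 Smoothing Parameter Selection

By (6.1), the statistical and economic reasons for smoothing draw on the same budget. Mean squared error and violations of monotonicity enter additively. Given $\lambda$, the data determine the shape and amount of smoothing through (4.1).

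The budget itself cannot be learned. Theorem 5.2 applies when the learner is far more accurate than its guarantee. It covers procedures that estimate the learner's error or pretest for point mass.

We therefore suggest reporting $\hat L(\lambda)$ as a function of $\lambda$, in the spirit of Masten and Poirier (2020). Let $\Lambda^2$ be the left side of (6.1), and suppose it is positive. It is fixed given block 1, so Theorem 6.1 applies at $\lambda=\Lambda$. With asymptotic probability at least $1-\alpha$, we thus have $\beta\ge\inf_{0<\lambda'\le\lambda}\hat L(\lambda')$ simultaneously for all $\lambda\ge\Lambda$. This statement uses only Assumption 3.1.

## 8 Comparison to Heiler, Kaufmann and Veliyev (2024)

In irregular designs, the LogSumExp bounds of HKV with parameter $h_n$ trim a fraction $h_n\log2$ on $\mathcal X^0$ and so cost order $h_n$. Their Section 7.1 requires $h_n/(\sqrt n\lambda^2)\to\infty$ for validity. The optimal cost is of order $\lambda$. For $\lambda=n^{-1/3}$, their cost is of larger order than $n^{-1/6}$, while ours is of order $n^{-1/3}$.

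In regular designs, their Theorem 6.1 assumes a margin condition and $\sqrt n\lambda^{2\nu/(2+\nu)}\to0$. Our limit has the same efficient expansion when $\sqrt n\lambda^{(2+2\nu)/(2+\nu)}\to0$ and $\kappa_n\to0$, and it stays valid if the margin condition fails. This rate matches the sufficient condition of Whitehouse et al. (2026) for optimal values.

Finally, HKV note that their smooth bounds are not sharp under the relaxation they represent, and that sharpening them would restore the irregularity. Under the quadratic relaxation (3.1), the sharp bounds are themselves regular.

## 9 Concluding Remarks

The trade-off between tightness and regularity in selected samples has an exact solution. The best outer region is the identified set of a model with a quadratic budget for coexisting compliers and defiers. Efficient inference on its endpoints is optimal inference under conditional monotonicity.

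We have assumed known propensities and bounded outcomes, and the lower bound requires atomless covariates. Coverage is uniform, while the optimality statements hold at each fixed distribution. Optimality up to $o(n^{-1/2})$ is relative to limits that are valid without restrictions on outcome distributions. Under such restrictions, we have shown only that the leading cost is unchanged.

## Appendix A: Proofs

### A.1 Notation and Auxiliary Results

The constant $K$ may increase from line to line, and $\lambda_0$ is decreased finitely many times.

For any fit and $\bar k\in[0,1]$, the left side of (4.1) is continuous and strictly increasing in $u$. It is at least 2 at $u=\min_d\bar s_d$. Hence $\bar u$ is continuous and nonincreasing in $\gamma$, and
$$
\bar u\le\min_d\bar s_d,\qquad\gamma(2\bar u+|\bar\Delta|)\le2\ \text{ where }\bar u>0. \tag{A.1}
$$
It follows that $\gamma\bar u\le1$ and $4\bar u(\bar u+|\bar\Delta|)\le4/\gamma^2$. In particular, $\gamma_\lambda$ and $\hat\gamma$ exist and are at most $2/\lambda$.

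By (4.1) and (5.1), $c_d\le a_d\le1$, with $c_d=a_d$ where $\bar u>0$. Moreover,
$$
\tau=a_1-\bar k+\gamma\bar u\ \text{ if }\bar\Delta\ge0,\qquad\tau=-(a_0-\bar k+\gamma\bar u)\ \text{ if }\bar\Delta<0. \tag{A.2}
$$
Thus $|\tau|\le2$. On $[-1,1]$, the function $\varphi_b+\gamma\lambda^2/4$ is therefore bounded and Lipschitz in $b$, with constants depending only on $\underline m$. It is also nonincreasing in $b$, because $f_{d,b}$ is nondecreasing in $k$ when $\iota=1$ and nonincreasing in $k$ when $\iota=0$.

Under Assumption 3.2, the slopes of $Q_d$ lie in $[1/\ell,\ell]$ for some $\ell\ge1$. The inverses of the extended functions $Q_d$ and $\bar Q_d$ differ by at most $e$. Hence
$$
\sup_a|\bar Q_d(a)-Q_d(a)|\le\ell e,\qquad|\bar\Delta-\Delta|\le2e. \tag{A.3}
$$

For a given score, define
$$
T_P(b)=E\Big[\sum_dE[Sf_{d,b}|D=d,X]-\gamma\bar u(\bar u+|\bar\Delta|)\Big]-\frac{\gamma\lambda^2}{4}.
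$$
This equals $E[\varphi_b]$ when $P$ has propensities $m_d$.

**Lemma A.1 (Duality Gap).** *Let $c_d'=c_d+k-\bar k$ and $\bar v=2\bar u+|\bar\Delta|$. For bounded $u\ge0$, let $v=2u+|\Delta|$. Under Assumption 3.2,*
$$
H(b,u)-T_P(b)=\sum_dE[G_d(u+\Delta_d,c'_d)]+\frac\gamma4\Big\{\|v-\bar v\|_2^2+\lambda^2-B(u)-\|\bar\Delta-\Delta\|_2^2\Big\}, \tag{A.4}
$$
*where $G_d(a,c)=\Gamma_d(a)-ca+\int_{-\infty}^cF_d(y)\,dy$ is nonnegative for $a\le s_d$. Without Assumption 3.2, every structure satisfies*
$$
T_P(b)\le E[(Y(1)-Y(0)-b)A]+\frac\gamma4\big\{\Omega(M)+\|\bar\Delta-\Delta\|_2^2-\lambda^2\big\}. \tag{A.5}
$$

*Proof.* The terms in $\iota$ cancel, and $E[S(c-C_d)_+|D=d,X]=\int_{-\infty}^cF_d$. So the left side of (A.4) equals
$$
E\Big[\sum_dG_d+\sum_dc_d'(u+\Delta_d)-kv-\tau\Delta+\frac\gamma4(\bar v^2-\bar\Delta^2+\lambda^2)\Big].
$$
We have $u+\Delta_1=(v+\Delta)/2$ and $u+\Delta_0=(v-\Delta)/2$. By (5.1),
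$$
\sum_dc_d'(u+\Delta_d)=(k-\gamma\bar v/2)v+(\tau+\gamma\bar\Delta/2)\Delta .
$$
Completing the squares and using $B(u)=E[v^2-\Delta^2]$ gives (A.4). For $a\le s_d$,
$$
G_d(a,c)=\int_0^a(Q_d-c)+\int_0^{s_d}(c-Q_d)_+\ge0 .
$$

For a general structure, repeat the computation with $u=\min_d\pi_d$ and with $E[C_dI_d|X]$ in place of $\Gamma_d(u+\Delta_d)$. Then $H$ becomes the mean of the right side of (3.2), and $B(u)=\Omega(M)$. Also $G_d$ becomes $E[(C_d-c_d')I_d+(c_d'-C_d)_+S(d)|X]$, which is nonnegative because $I_d\le S(d)$. This proves (A.5). ∎

The next lemma shows that a fitted score loses only second-order terms. Only the error in $\Delta$ is multiplied by $\gamma$.

**Lemma A.2 (Stability).** *Let $P$ satisfy Assumption 3.2, and let $\|\bar\Delta-\Delta\|_2\le r\le\lambda/8$. Suppose $\bar B=4E[\bar u(\bar u+|\bar\Delta|)]$ satisfies*
$$
\bar B\le\lambda^2+r\lambda,\qquad\text{and}\qquad\bar B\ge\lambda^2-r\lambda\ \text{ if }\gamma>0. \tag{A.6}
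$$
*Then there is $\theta$ with $|\theta-1|\le8r/\lambda$ and $B(\theta\bar u)\le\lambda^2$ such that, for all $b$,*
$$
H(b,\theta\bar u)\le T_P(b)+K\{(1+\gamma)r^2+\|e\|_2^2+(b-\bar b)^2\}.
$$
*Here $K$ depends only on $\ell$.*

*Proof.* Since $4\|\bar u\|_2^2\le\bar B$, we have $\|\bar u\|_2\le3\lambda/5$. Therefore $|B(\bar u)-\bar B|\le4\|\bar u\|_2r\le3r\lambda$.

If $\gamma=0$ and $B(\bar u)\le\lambda^2$, take $\theta=1$. Otherwise $|B(\bar u)-\lambda^2|\le4r\lambda\le\lambda^2/2$, and we choose $\theta>0$ with $B(\theta\bar u)=\lambda^2$. As $B(\theta\bar u)/\theta$ is increasing, $\theta$ lies between 1 and $\lambda^2/B(\bar u)$. Hence $|\theta-1|\le8r/\lambda$.

In both cases $u=\theta\bar u$ satisfies $\gamma(\lambda^2-B(u))=0$, $\|u-\bar u\|_2\le5r$ and $\|v-\bar v\|_2\le11r$. By (A.4), it remains to bound the terms $G_d$.

Let $\tilde F_d\ge F_d$ be the inverse of the extended $Q_d$, set to zero for negative arguments. It is $\ell$-Lipschitz, so
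$$
G_d(a,c)\le\int_{Q_d(a)}^c(\tilde F_d(y)-a)\,dy\le\frac\ell2(c-Q_d(a))^2 .
$$
Lowering $c$ by $\delta\ge0$ raises $G_d(a,c)$ by at most $\delta a$. Therefore
$$
G_d(u+\Delta_d,c_d')\le\frac\ell2\big(a_d+k-\bar k-Q_d(u+\Delta_d)\big)^2+(a_d-c_d)(u+\Delta_d).
$$
By (A.3), $|a_d-Q_d(u+\Delta_d)|\le\ell(e+|u-\bar u|+|\bar\Delta-\Delta|)$. This bounds the first term as required.

The second term vanishes unless $\bar u=u=0$. Consider $\bar\Delta\ge0$, the other case being symmetric. Then only $d=0$ contributes, and only if $\Delta<0$. In that event $\bar\Delta$ and $\Delta_0$ are both at most $|\bar\Delta-\Delta|$. Also
$$
a_0-c_0\le a_1+\gamma\bar\Delta\le\ell e+(\ell+\gamma)\bar\Delta .
$$
So the second term is at most $\ell e|\bar\Delta-\Delta|+(\ell+\gamma)(\bar\Delta-\Delta)^2$. Taking expectations finishes the proof. ∎

**Lemma A.3 (Patchwork).** *For each $n$, let $M^+$ and $M^-$ be conditionally monotone structures with a common atomless covariate law and selection effects $\Delta^\pm$. Given $X=x$, let $M'$ follow $M^+$ with probability $p(x)$ and $M^-$ otherwise. Write $P'$ and $\Delta'$ for its observed law and selection effect, and put $\rho^2=E[p(1-p)(\Delta^+-\Delta^-)^2]$. Suppose that*
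$$
\beta(M')<b_n\qquad\text{and}\qquad P'(\|\hat\Delta-\Delta'\|_2^2+\rho^2<\lambda^2)\to1 .
$$
*Then every honest limit satisfies $\limsup_nP'(\tilde L_n\ge b_n)\le\alpha$. Honesty is needed only for structures that agree at each $x$ with $M^+$ or $M^-$.*

*Proof.* Fix $n$. Partition the covariate space into $J$ cells of probability $1/J$, and draw independent uniform variables $V=(V_1,\dots,V_J)$. At $x$ in cell $j$, let $M_V$ follow $M^+$ if $V_j\le p(x)$ and $M^-$ otherwise. Each $M_V$ is conditionally monotone. Denote its selection effect by $\Delta_V$, and draw the sample from $M_V$. Three facts hold as $J\to\infty$.

First, if the $X_i$ fall in distinct cells, the conditional law of the data given the $X_i$, averaged over $V$, is that under $P'$. So the marginal law of the sample is within $n^2/J$ of $(P')^n$ in total variation.

Second, the numerator and denominator of $\beta(M_V)$ are sums of $J$ independent terms bounded by $1/J$, with the same means as under $M'$. Hence $\beta(M_V)\to\beta(M')$ in probability.

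Third, given the sample, the $V_j$ of unvisited cells remain independent and uniform. Each cell contributes at most $4/J$ to $\|\hat\Delta-\Delta_V\|_2^2$, and at most $n$ cells are visited. By Chebyshev's inequality,
$$
\|\hat\Delta-\Delta_V\|_2^2-\|\hat\Delta-\Delta'\|_2^2-\rho^2\to0\quad\text{in probability.}
$$

We can thus choose $J_n\ge n^3$ and $\delta_n\to0$ such that $\beta(M_V)<b_n$ and $\|\hat\Delta-\Delta_V\|_2\le\lambda$ hold jointly with probability at least $1-\delta_n$. Let $\mathcal V_n$ be the set of $V$ for which $\beta(M_V)<b_n$ and $P_{M_V}(\|\hat\Delta-\Delta_V\|_2>\lambda)\le\sqrt{\delta_n}$. By Markov's inequality, $V\in\mathcal V_n$ with probability tending to one. Honesty gives
$$
\sup_{V\in\mathcal V_n}P_{M_V}(\tilde L_n\ge b_n)\le\alpha+o(1).
$$
Average over $V$ and use the first fact. ∎

### A.2 Proof of Theorem 4.1

**Step 1: The minimizer.** For $b\in\mathcal B$, condition (4.1) says that $u_{k,\gamma}(x)$ minimizes the convex function
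$$
u\mapsto\sum_d\{\Gamma_d(u+\Delta_d)-k(u+\Delta_d)\}+\gamma u(u+|\Delta|)
$$
over $u\ge0$. Call the minimum $j_{k,\gamma}(x)$. By continuity, the smallest $\gamma$ with $B(u_{k,\gamma})\le\lambda^2$ satisfies $\gamma(B(u_{k,\gamma})-\lambda^2)=0$. By Lagrangian sufficiency, the corresponding $u_{k,\gamma}$ attains $H_\lambda(b)$, and
$$
H_\lambda(b)=\iota\sum_dE[(k-C_d)S(d)]+\max_{\gamma\ge0}\{E[j_{k,\gamma}]-\gamma\lambda^2/4\}. \tag{A.7}
$$
The minimizer is at most $\min_ds_d$ by (A.1). Inserting it in (A.4) shows that every score, with its own multiplier $\gamma$, satisfies
$$
T_P(b)\le H_\lambda(b)+\gamma\|\bar\Delta-\Delta\|_2^2/4,\qquad b\in\mathcal B. \tag{A.8}
$$

**Step 2: The root.** If $B(u)\le\lambda^2$, then $2E[u]\le2\|u\|_2\le\lambda$. Hence $|\Pi(u)-\Pi_0|\le\lambda$, and $0\le H_0-H_\lambda\le\lambda$ on $\mathcal B$. For $\lambda\le\Pi_0/2$, the function $H_\lambda$ is therefore continuous and decreases at rate at least $\Pi_0/2$.

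The number $k(\beta_0)$ is an average of values of the continuously distributed $C_d$, so it lies in $(0,1)$. For small $\lambda$ there is thus a unique root, with $0\le\beta_0-\beta_\lambda\le\lambda/\Pi_0$. It stays away from the endpoints of $\mathcal B$.

**Step 3: The minimizer is uniformly small.** We claim that $\operatorname{ess\,sup}u_\lambda\to0$ as $\lambda\to0$. Along any sequence $\lambda\to0$, pass to a subsequence with $\gamma_\lambda\to\gamma\in[0,\infty]$. If $\gamma=\infty$, use $u_\lambda\le1/\gamma_\lambda$.

Otherwise, note that the left side of (4.1) has slope at least $2/\ell$. So $u_{k,\gamma}(x)$ is Lipschitz in $(k,\gamma)$ uniformly in $x$, and $u_\lambda$ converges uniformly. Its limit is zero almost surely, since $\|u_\lambda\|_2\le\lambda/2$. This proves the claim. Choose $\lambda_0$ so that $u_\lambda\le\underline s/4$ for $\lambda\le\lambda_0$.

**Step 4: Sharpness.** Any structure generating $P$ has $E[C_dI_d|X]\ge\Gamma_d(\pi_d)$. If it is $\lambda$-monotone, (3.2) gives
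$$
E[(Y(1)-Y(0)-b)A]\ge H_\lambda(b). \tag{A.9}
$$
Hence $\beta(M)\ge\beta_\lambda$.

Conversely, let $0\le u\le\min_d\min\{s_d,1-s_d\}$. Define a structure $M_u$ with shares $u+\Delta_1$ of compliers, $u+\Delta_0$ of defiers, $\min_ds_d-u$ of always-takers and $1-\max_ds_d-u$ of never-takers. In arm $d$, assign the lowest mass $u+\Delta_d$ of $F_d$ to the units with $I_d=1$, and the rest to always-takers. Choose the unobserved outcomes to give equality in (3.2).

Then $M_u$ generates $P$, has $\Omega(M_u)=B(u)$, and $\beta(M_u)$ is the root of $H(\cdot,u)$. Taking $u=u_\lambda$ completes the proof. ∎

### A.3 Proof of Theorem 4.2

Over $v\ge|\Delta|$, the function $v-v^2/(2h)$ is maximized at $\max\{h,|\Delta|\}$. With $v=2u+|\Delta|$, this shows that
$$
w(\lambda)=\max\{2E[u]:u\ge0,\ B(u)\le\lambda^2\}, \tag{A.10}
$$
with maximizer $2u=(h-|\Delta|)_+$. For this $u$ we have $\sum_d\{\Gamma_d(u+\Delta_d)-\Gamma_d(\Delta_d)\}\le\ell hu$. For every $u\ge0$ the same sum is nonnegative. Evaluating $H_0-H_\lambda$ at $\beta_\lambda$ gives
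$$
(k(\beta_\lambda)-\ell h)\,w(\lambda)\le\Pi_0(\beta_0-\beta_\lambda)\le k(\beta_\lambda)\,w(\lambda). \tag{A.11}
$$

If $|\Delta|\ge\delta>0$, then (A.10) gives $w(\lambda)\le\lambda^2/(2\delta)$. If $\operatorname{ess\,inf}|\Delta|=0$, then $h\to0$ and (A.11) gives the stated equivalence. The last two claims follow from
$$
\lambda^2=\int_0^h2\delta\,P(|\Delta|\le\delta)\,d\delta,\qquad w(\lambda)=\int_0^hP(|\Delta|\le\delta)\,d\delta .\qquad∎
$$

### A.4 Proof of Theorem 5.1

**Step 1: Expansion in $b$.** Write $T^*$ for the functional $T$ of the oracle score. Lemma A.2 with $r=0$ and (A.8) give, on $\mathcal B$,
$$
T_P^*(b)\le H_\lambda(b)\le H(b,u_\lambda)=\Pi_\lambda(\beta_\lambda-b)\le T_P^*(b)+K(b-\beta_\lambda)^2. \tag{A.12}
$$
In particular, $E[\psi_\lambda]=0$.

**Step 2: Expansion in $\varepsilon$.** A superscript $\varepsilon$ marks quantities under $P_\varepsilon$. For small $|\varepsilon|$, this law satisfies Assumption 3.2 with constants $\underline s/2$ and $2\ell$. Its propensities and its functions $F_d$ differ from those of $P$ by $O(|\varepsilon|)$ uniformly.

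The bias of the weighted score (5.2) under $P_\varepsilon$ is a product of propensity and regression errors. The score is also Lipschitz in $b$. With (A.12), this yields
$$
T^*_{P_\varepsilon}(b)=\Pi_\lambda(\beta_\lambda-b+\varepsilon E[\psi_\lambda g])+O(\varepsilon^2+(b-\beta_\lambda)^2).
$$

Now apply Lemma A.2 with true law $P_\varepsilon$, fit $F$ and $r=K|\varepsilon|$. Condition (A.6) holds because $|\bar B-B(u_\lambda)|\le|\varepsilon|\lambda^2$. Use (A.8) at $P_\varepsilon$ for the reverse inequality, and recall that $\gamma_\lambda\le2/\lambda$. Both $H_\lambda^\varepsilon(b)$ and $H^\varepsilon(b,\theta u_\lambda)$ then equal
$$
\Pi_\lambda(\beta_\lambda-b+\varepsilon E[\psi_\lambda g])+O(\varepsilon^2/\lambda+(b-\beta_\lambda)^2), \tag{A.13}
$$
uniformly in $g$, $\lambda\le\lambda_0$ and $b\in\mathcal B$.

Let $b_\pm=\beta_\lambda+\varepsilon E[\psi_\lambda g]\pm K'\varepsilon^2/\lambda$. For large $K'$ and $0<|\varepsilon|\le\lambda/K'$, expression (A.13) is positive at $b_-$ and negative at $b_+$. By (A.9), every $\lambda$-monotone structure generating $P_\varepsilon$ has $\beta>b_-$. Since $\theta u_\lambda\le\underline s/2$, the structure $M^\varepsilon_{\theta u_\lambda}$ exists. It is $\lambda$-monotone and satisfies
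$$
\beta(M^\varepsilon_{\theta u_\lambda})<b_+ . \tag{A.14}
$$
This proves the expansion. The function $\psi_\lambda$ is bounded, and $E[\psi_\lambda|D,X]$ does not depend on $D$. It therefore lies in the tangent space whether or not the propensities are known.

**Step 3: The limit.** As $\lambda\to0$, we have $u_\lambda\to0$ and $a_d\to Q_d(\Delta_d)$. At $b=\beta_\lambda$, the positive part in $f_{d,b}$ equals $(a_d-C_d)_+$. The last two terms of (5.2) tend to zero by (A.1).

Where $\Delta\ne0$, we have $\gamma_\lambda u_\lambda\le2u_\lambda/|\Delta|\to0$. So (A.2) gives
$$
\tau\to\operatorname{sign}(\Delta)\{Q_1(\Delta_1)+Q_0(\Delta_0)-k(\beta_0)\}.
$$
On $\mathcal X^0$, $\tau=(a_1-a_0)/2\to0$. Bounded convergence gives $\psi_\lambda\to\psi_0$ in $L^2$.

On a covariate set of positive probability, one of the limiting $f_d$ is nonconstant in the outcome. Hence $\sigma_0>0$, and we choose $\lambda_0$ so that $\sigma_\lambda\ge\sigma_0/2$. At the intensive margin with $\Delta>0$, the limits are $f_1=\min\{Y-y^*,0\}$ and $f_0=y^*-Y-\beta_0$, where $y^*=1-Q_1(\Delta)$. These give the score in Table 6.1 of HKV, and the case $\Delta<0$ is symmetric. ∎

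### A.5 Proof of Theorem 5.2

**Part (i).** Fix $\xi'>\xi$ and let
$$
dP'=\left(1-\frac{\xi'\psi_\lambda}{\sigma_\lambda\sqrt n}\right)dP .
$$
This is a tilt as in Theorem 5.1, with $\varepsilon=O(n^{-1/2})=o(\lambda)$. It leaves the propensities unchanged. Under $P$, the sample log-likelihood ratio converges in law to $N(-\xi'^2/2,\xi'^2)$. So the two sequences are mutually contiguous.

With $\theta$ as in (A.14), let $M'$ be the structure $M_u$ for the law $P'$ and $u=(1-2\kappa_n^2)\theta u_\lambda$. Then $\Omega(M')\le\lambda^2-2r_n^2$. The map $u\mapsto\beta(M_u)$ is Lipschitz in $L^1$ because $\Pi(u)$ is bounded away from zero. Also $2E[u_\lambda]\le w(\lambda)$ by (A.10). Hence (A.14) gives
$$
\beta(M')\le\beta_\lambda-\frac{\xi'\sigma_\lambda}{\sqrt n}+O\Big(\frac1{n\lambda}\Big)+K\kappa_n^2w(\lambda).
$$
Since $\sqrt n\lambda\to\infty$, this is eventually below $b_n:=\beta_\lambda-\xi\sigma_\lambda/\sqrt n+K\kappa_n^2w(\lambda)$.

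Next we decompose $M'$. Where $\pi_1\pi_0=0$, let $M^\pm$ equal $M'$. Elsewhere put $v=\pi_1+\pi_0$ and leave always-takers and never-takers unchanged. In $M^+$, remove the defiers and rescale the compliers to share $v$. In $M^-$, do the reverse. With $p=\pi_1/v$, the mixture is $M'$ and $\rho^2=\Omega(M')$.

By contiguity and $\sqrt n\,r_n\to\infty$, we have $\|\hat\Delta-\Delta'\|_2^2<2r_n^2$ with $P'$-probability tending to one. Lemma A.3 gives $\limsup P'(\tilde L_n\ge b_n)\le\alpha$. The Neyman–Pearson lemma and the normal limit of the log-likelihood ratio then give
$$
\limsup_n P(\tilde L_n\ge b_n)\le\Phi(\xi'-z).
$$
Let $\xi'\downarrow\xi$.

**Part (ii).** Put $\rho^2=\lambda^2-2r_n^2$, and let $h\to0$ solve (4.2) with $\rho$ in place of $\lambda$. Where $|\Delta|<h$, define
$$
s_1^\pm=s_1+\frac{\pm h-\Delta}2,\qquad s_0^\pm=s_0-\frac{\pm h-\Delta}2,\qquad p=\frac{h+\Delta}{2h}.
$$
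Elsewhere leave the selection probabilities unchanged. Keep the outcome laws of the selected, and let $M^\pm$ be the corresponding structures with $u=0$. Their mixture $M'$ generates $P$. The variance term in Lemma A.3 is $E[(h^2-\Delta^2)_+]=\rho^2$.

Suppose $0\le\Delta<h$. Since $s_1^+\ge s_1$ and $s_0^-\ge s_0$,
$$
p\Gamma_1^+(h)+(1-p)\Gamma_0^-(h)\le\Gamma_1(h)+\frac{h-\Delta}{2h}\Gamma_0(h)\le\Gamma_1(\Delta)+2\ell h(h-\Delta).
$$
The case $-h<\Delta<0$ is symmetric. Therefore
$$
E_{M'}[(Y(1)-Y(0)-b)A]\le H_0(b)-(k(b)-2\ell h)\,w(\rho).
$$
Scaling the maximizer in (A.10) shows that $w(\rho)\ge(1-2\kappa_n^2)w(\lambda)$. By (A.11), the right side above is eventually negative at $b_n=\beta_0-(1-\eta)(\beta_0-\beta_\lambda)$. Thus $\beta(M')<b_n$. All patchworks of $M^\pm$ lie in the stated class, so Lemma A.3 applies. ∎

### A.6 Proof of Theorem 6.1

Condition on the auxiliary blocks and let $\beta=\beta(M)$. By (A.5) and (6.1), $E[\hat\varphi_\beta]\le0$. Hence $\hat L>\beta$ implies
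$$
Z_N:=\sqrt N(E_N-E)[\hat\varphi_\beta]>z(\hat\sigma_\beta+N^{-1/3}).
$$
Let $\sigma^2$ be the variance of $\hat\varphi_\beta$. The event is impossible if $\sigma=0$, so let $\sigma>0$.

The centered score is bounded by $K$. This gives $E[(\hat\sigma_\beta^2-\sigma^2)^2]\le K\sigma^2/N$, and thus $E[(\hat\sigma_\beta-\sigma)^2]\le K/N$. Outside an event of probability at most $KN^{-1/3}$, the threshold is therefore at least $z(\sigma+N^{-1/3}/2)$.

If $\sigma\ge N^{-2/5}$, the Berry–Esseen theorem gives
$$
P(Z_N>z\sigma)\le\alpha+K/(\sigma\sqrt N)\le\alpha+KN^{-1/10}.
$$
Otherwise, Chebyshev's inequality gives $P(Z_N>zN^{-1/3}/2)\le KN^{-2/15}$. ∎

### A.7 Proof of Theorem 6.2

We use two consequences of the maximal inequalities in van der Vaart (1998, Chapter 19).

- For a uniformly bounded class of functions that is totally ordered pointwise, the expected supremum of the empirical process is bounded.
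- For a class that is uniformly Lipschitz in a scalar parameter, the expected oscillation of the empirical process over an interval of length $\delta$ is $O(\delta)$.

The statements in Steps 1–4 hold with probability approaching one.

**Step 1: The pilot.** The minimizers defining $j_{k,\gamma}$ and its fitted version $\hat j_{k,\gamma}$ are at most $\min\{1,1/\gamma\}$. By (A.3), the two objectives differ by at most $Ke$ on that range. Hence $|\hat j_{k,\gamma}-j_{k,\gamma}|\le Ke$. The same bound holds for the term in $\iota$.

The functions $\hat j_{k,\gamma}$ are bounded and nondecreasing in $\gamma$. By (A.7) and the first maximal inequality,
$$
|\hat H_\lambda(b)-H_\lambda(b)|\le Ke_n+O_p(n_0^{-1/2})
$$
at any deterministic $b\in\mathcal B$. By (A.1), the infimum in $\hat H_\lambda$ can be restricted to $u\le\min_d\hat s_d$, so $\hat H_\lambda$ is nonincreasing. Evaluating at $\beta_\lambda\pm K'e_n$ for large $K'$ gives $|\bar b-\beta_\lambda|\le K'e_n$.

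**Step 2: The budget.** Condition on blocks 1 and 2. Let $\bar B(\gamma)$ be the expectation of the average that defines $\hat\gamma$. Both are continuous and nonincreasing in $\gamma$, and the average has variance at most $4\bar B(\gamma)/n_0$.

Let $\gamma_\pm$ be the smallest $\gamma\ge0$ with $\bar B(\gamma)\le\lambda^2\pm r_n\lambda$. Chebyshev's inequality at these two points gives $\gamma_+\le\hat\gamma\le\gamma_-$ with probability at least $1-K/(n_0r_n^2)$. Hence (A.6) holds with $r=r_n$.

**Step 3: The mean of the score.** Write $\hat T$ for the functional $T$ of the fitted score. Lemma A.2, (A.8) and (A.12) give, on $\mathcal B$,
$$
|\hat T_P(b)-\Pi_\lambda(\beta_\lambda-b)|\le K\{\hat\gamma r_n^2+e_n^2+(b-\beta_\lambda)^2\}. \tag{A.15}
$$
Take $u=0$ and $b=\beta_\lambda$ in (A.4). With (A.11) and (A.15),
$$
\frac{\hat\gamma}4(\lambda^2-r_n^2)\le H_0(\beta_\lambda)-\hat T_P(\beta_\lambda)\le w(\lambda)+K(\hat\gamma r_n^2+e_n^2).
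$$
When $\kappa_n$ is below a small constant, this implies
$$
\hat\gamma r_n^2\le K\{\kappa_n^2w(\lambda)+e_n^2\}. \tag{A.16}
$$

**Step 4: Convergence of the score.** Let $\varphi^\circ$ be $\hat\varphi_{\beta_\lambda}$ with each $\mu_d$ replaced by the true conditional mean of $Sf_{d,\beta_\lambda}$ given $D=d$ and $X$. The functions $f_{d,b}$ are bounded and Lipschitz in the outcome and in $b$. Integration by parts and Step 1 give $\|\hat\varphi_{\beta_\lambda}-\varphi^\circ\|_2\le Ke_n$.

Let $g=(\varphi^\circ-E[\varphi^\circ]-\Pi_\lambda\psi_\lambda)/K$, with $K$ large enough that $|g|\le1$, and tilt $P$ along $g$. As in Step 2 of Section A.4,
$$
\hat T_{P_\varepsilon}(\beta_\lambda)=\hat T_P(\beta_\lambda)+\varepsilon E[\varphi^\circ g]+O(\varepsilon^2).
$$
On the other hand, (A.8) at $P_\varepsilon$, (A.13) and $\hat\gamma\le2/\lambda$ give
$$
\hat T_{P_\varepsilon}(\beta_\lambda)\le\varepsilon\Pi_\lambda E[\psi_\lambda g]+K(\varepsilon^2+r_n^2)/\lambda .
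$$
Subtracting and using (A.15), we find
$$
\varepsilon E[g^2]\le K(\varepsilon^2+r_n^2+\lambda e_n^2)/\lambda .
$$
Choose $\varepsilon=(r_n^2+\lambda e_n^2)^{1/2}$. Since $e_n^2=o(n^{-1/2})$ and $\sqrt n\lambda\to\infty$, we have $\varepsilon/\lambda\le\kappa_n+o(1)$. So this tilt is admissible, and
$$
\operatorname{Var}(\hat\varphi_{\beta_\lambda}-\Pi_\lambda\psi_\lambda)\le K\kappa_n+o(1). \tag{A.17}
$$

**Step 5: Inversion.** Let $\mathcal N=\{b:|b-\beta_\lambda|\le n^{-1/4}\}$. Combine (A.15)–(A.17) with the second maximal inequality. Uniformly on $\mathcal N$,
$$
\big|E_N[\hat\varphi_b]-\Pi_\lambda(\beta_\lambda-b+E_N[\psi_\lambda])\big|\le K\{\kappa_n^2w(\lambda)+(b-\beta_\lambda)^2\}+O_p\big(\sqrt{\kappa_n/n}\big)+o_p(n^{-1/2}),
$$
and $\hat\sigma_b=\Pi_\lambda\sigma_\lambda+O_p(\sqrt{\kappa_n})+o_p(1)$.

Note that $\kappa_n^2w(\lambda)\le r_n=o(n^{-1/4})$. With probability approaching one, $E_N[\hat\varphi_b]$ is therefore positive and of order $n^{-1/4}$ at the left end of $\mathcal N$, and negative at the right end. It is nonincreasing in $b$, and $\hat\sigma_b$ is bounded. Hence $\hat L\in\mathcal N$.

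By continuity, $\hat L$ satisfies its defining inequality with equality. The uniform bound first gives $\hat L-\beta_\lambda=O_p(\kappa_n^2w(\lambda)+n^{-1/2})$. So the quadratic term is $o_p(n^{-1/2})$. Solving for $\hat L$ and using $N/n\to1$ gives the expansion. ∎

### A.8 Proof of Theorem 6.3

The functions $\psi_\lambda/\sigma_\lambda$ are uniformly bounded, with mean zero and unit variance. Hence $\sqrt n\,E_N[\psi_\lambda]/\sigma_\lambda$ is asymptotically standard normal. Theorem 6.2 gives
$$
|\mathcal E_q(\hat L)-\mathcal E_q^*|\le K\kappa_n^2w(\lambda)+o(n^{-1/2}).
$$
Applying Theorem 5.2(i) with $\xi\uparrow z+\Phi^{-1}(q)$ gives
$$
\mathcal E_q(\tilde L)\ge\mathcal E_q^*-K\kappa_n^2w(\lambda)-o(n^{-1/2}).
$$
This proves the second claim, since $\kappa_n^2w(\lambda)\le r_n^2/\lambda$.

For the first claim, note that $\sqrt n\,\mathcal E_q^*$ is bounded away from zero. It suffices to show that $\kappa_n^2w(\lambda)=o(\mathcal E_q^*)$, and we may argue along subsequences. If $\lambda$ or $|\Delta|$ is bounded away from zero, then $\kappa_n^2w(\lambda)=O(r_n^2)=o(n^{-1/2})$. Otherwise Theorem 4.2 gives $w(\lambda)=O(\beta_0-\beta_\lambda)$, and the claim follows from $\kappa_n\to0$. ∎
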